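# Robust Imitation with Dependent Expert Estimates: Sharp Convergence of Mirror Descent Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror descent inverse reinforcement learning (MD-IRL) moves a policy toward a sequence of noisy estimates of an expert. Its convergence theorem, due to Han et al., gives a step size criterion and an $O(1/T)$ rate. The proof needs conditionally unbiased estimates, an inactive policy constraint, and a Lipschitz mirror map. We drop these three requirements from the convergence guarantees and determine how much dependence each guarantee tolerates. First, we characterize the estimation processes for which all vanishing, non-summable step sizes converge. Second, if each error has root mean square at most $\sigma$, and the predictable part of a sum of $n$ consecutive errors has root mean square at most $m(n)$, then the expected Bregman error of the last iterate is
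$$O\Bigl(\tfrac1T\bigl(\sigma+\textstyle\sum_{n\le T}m(n)\,n^{-3/2}\bigr)^2\Bigr).$$
The step sizes do not depend on $m$, and for every concave $m$ no algorithm achieves a better order. The upper bound extends to heavy-tailed errors and to relatively smooth costs. Finally, for pairwise independent estimates the worst-case rate of MD-IRL is $\log^2T/T$, and no deterministic schedule improves it.

## 1 Introduction

An imitation learner rarely has an accurate model of the expert. It works with estimates that are refitted during training, usually from the same demonstrations and starting from the previous fit. The errors of such estimates can stay correlated for a long time, and a robustness guarantee should account for this.

Han et al. [1] proposed to control estimation errors by mirror descent (MD). Given a regularizer $\Omega$, a policy class $\Pi$, and an expert estimate $\bar\pi_t$, their update in each state is
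$$\pi_{t+1}=\operatorname*{argmin}_{\pi\in\Pi}\ \eta_tD_\Omega(\pi\Vert\bar\pi_t)+(1-\eta_t)D_\Omega(\pi\Vert\pi_t).\tag{1}$$
Their Theorem 1 assumes that $\Omega$ is strongly convex, $\nabla\Omega$ is Lipschitz, and $D_\Omega$ is bounded. It states that, under persistent noise, the expected divergence from a target $\pi_*$ vanishes if and only if $\eta_t\to0$ and $\sum_t\eta_t=\infty$. It also states an $O(1/T)$ rate for $\eta_t=4/(t+1)$.

The estimation process in [1] is introduced as arbitrary, but the proof uses two further properties. Its Lemma 2 sets a gradient to zero, which requires the constraint to be inactive. Its Lemma 7 discards the correlation between the iterate and the next error, which is justified for martingale differences. We analyze the same update without either property.

**Table 1.** Guarantees for the last iterate when the errors have finite variance.

| Analysis | Errors | Active constraint | Rate | Lower bound for all algorithms |
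|---|---|---|---|---|
| Lei and Zhou [2] | independent samples | no | $1/T$ | no |
| Han et al. [1], as proved | martingale differences | no | $1/T$ | no |
| Chandak et al. [9], Euclidean | stationary, covariance $O(k^{-\beta})$, $\beta<1$ | no | $T^{-\beta}$ | no |
| **This paper** | any memory profile | yes | $\Gamma_T^2/T$, see Eq. (6) | yes |

**Our contributions.**

- We identify the estimation processes for which the step size criterion is valid. This needs only strict convexity and uniform integrability (Theorem 1).
- We prove a last-iterate rate for every memory profile, every closed convex constraint, and every moment order $p\in(1,2]$ (Theorem 2 and Proposition 2).
- We prove matching lower bounds. For $p=2$, a uniform $O(1/T)$ rate is possible exactly when $\sum_n m(n)n^{-3/2}<\infty$. For update (1), pairwise independence is not enough (Theorem 3 and Proposition 1).

## 2 Related Works

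**Mirror descent.** The theorem of [1] adapts that of Lei and Zhou [2] for independent samples. Weaker assumptions on the mirror map are studied, again for independent samples, in [3, 4]. Dependent data are usually handled through mixing or forgetting conditions [5, 6, 8]. For example, Che et al. [7] obtain $O(\tau\log^2T/T)$ for projected gradient descent on strongly convex costs, with mixing time $\tau$.

The closest rate result we know is that of Chandak et al. [9]. They treat unconstrained Euclidean iterations with either long-range dependent noise or independent heavy-tailed noise. Their proof subtracts a linear average of the noise from the iterate, and this operation does not commute with a projection. These works allow more general objectives or operators than (1), so our comparison concerns the noise, the constraint, and the geometry.

**Imitation learning.** MD-IRL builds on regularized IRL [10], where a policy and its associated reward determine each other. Schlaginhaufen and Kamgarpour [11] prove fast statistical rates for entropy-regularized IRL with linear rewards. They study minimizers of empirical objectives, whereas we study the online update.

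**Learning theory.** Averaging along arbitrary sets of times goes back to Blum and Hanson [12]. The series $\sum_n m(n)n^{-3/2}$ is that of Maxwell and Woodroofe [13]. Peligrad and Utev [14] used it to bound maximal partial sums and showed that it is optimal there; see [15] for $p<2$. Our dyadic summation follows [14].

Using earlier iterates as comparators is a device of last-iterate analysis [16]. Pairing time regularity of order one half with an irregular signal appears in the theory of monotone equations [17]. Our pairwise independent example adapts the random walk of Narayanan [18], which attains the Rademacher–Menshov bound, and uses the sine transform of Krivine [19].

## 3 Background

Let $\Delta$ be the probability simplex over a finite action set. Let $V$ be the space of vectors with zero sum, with any norm $\Vert\cdot\Vert$. Gradients lie in the dual space $(V^*,\Vert\cdot\Vert_*)$ of vectors modulo constants. In this space the regularized reward of a policy $\pi$ in [1, 10] equals $\nabla\Omega(\pi)$.

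The regularizer $\Omega:\Delta\to\mathbb R$ is continuous and strictly convex, and it is of one of two types:

- $\Omega$ is continuously differentiable on $\Delta^\circ:=\Delta$.
- $\Omega$ is differentiable on the relative interior $\Delta^\circ$, and $\Vert\nabla\Omega\Vert_*\to\infty$ at the relative boundary.

The Tsallis regularizers of index above one are of the first type, and the Shannon regularizer is of the second. We write
$$D(u\Vert v)=D_\Omega(u\Vert v)=\Omega(u)-\Omega(v)-\langle\nabla\Omega(v),u-v\rangle.$$

Let $\Pi\subset\Delta$ be closed and convex, with $\Pi^\circ:=\Pi\cap\Delta^\circ\neq\emptyset$. For $y\in V^*$, let $P(y)$ be the minimizer of $\Omega-\langle y,\cdot\rangle$ over $\Pi$. It lies in $\Pi^\circ$, because for the second type the derivative from a boundary point toward an interior point is $-\infty$ [20, Lemma 26.2]. First-order optimality gives
$$\Omega(u)-\Omega(P(y))-\langle y,u-P(y)\rangle\ \ge\ D(u\Vert P(y))\qquad(u\in\Pi).\tag{2}$$

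Define the modulus
$$\chi(\epsilon)=\inf\{D(u\Vert v):u\in\Pi,\ v\in\Pi^\circ,\ \Vert u-v\Vert\ge\epsilon\}.$$
Since $D(u\Vert v)\ge\Omega(u)+\Omega(v)-2\Omega(\frac{u+v}2)$, compactness gives $\chi(\epsilon)>0$ for $\epsilon>0$. For rates, we fix $p\in(1,2]$ and $q=p/(p-1)$, and assume that for some $\omega>0$,
$$D(u\Vert v)\ge\tfrac\omega2\Vert u-v\Vert^q\qquad(u\in\Pi,\ v\in\Pi^\circ).\tag{3}$$
For $p=2$ this is strong convexity. Because $\Pi$ is bounded, strong convexity implies (3) for every $p$, with a suitable $\omega$.

## 4 MD-IRL with Dependent Estimates

**Online imitation learning.** Update (1) acts separately on each state, so we fix one state. The initial policy $\pi_1\in\Pi^\circ$ and the steps $\eta_t\in(0,1]$ are deterministic. The estimates $\bar\pi_t\in\Delta^\circ$ are adapted to a filtration $(\mathcal F_t)_{t\ge0}$. The update can be written as
$$\pi_{t+1}=P\bigl((1-\eta_t)\nabla\Omega(\pi_t)+\eta_t\nabla\Omega(\bar\pi_t)\bigr).$$
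Fix a center $\bar y\in V^*$. The choice made in [1] is $\bar y=\lim_t\mathbb E\nabla\Omega(\bar\pi_t)$. Define the estimation errors, the target, and the error of the learner by
$$\xi_t=\nabla\Omega(\bar\pi_t)-\bar y,\qquad\pi_*=P(\bar y),\qquad\mathcal E_T=\mathbb E\,D(\pi_*\Vert\pi_{T+1}).\tag{4}$$
Let $G(\pi)=\Omega(\pi)-\Omega(\pi_*)-\langle\bar y,\pi-\pi_*\rangle$. By (2), $G(\pi)\ge D(\pi\Vert\pi_*)$ on $\Pi$. When $\mathbb E\xi_t=0$, $G(\pi)$ is the excess cost $\mathbb E[D(\pi\Vert\bar\pi_t)-D(\pi_*\Vert\bar\pi_t)]$.

Bounds for single states imply bounds on the discounted criterion of [1]. For a finite state space and any random trajectory $(s_i)$,
$$\mathbb E\sum_{i\ge0}\gamma^iD(\pi_*^{s_i}\Vert\pi_{T+1}^{s_i})\le\frac1{1-\gamma}\sum_s\mathcal E_T^s.$$
If the trajectory is independent of the estimates, the sum over $s$ can be replaced by a supremum.

**Memory of the estimates.** Write $\Vert Y\Vert_{L^p}=(\mathbb E\Vert Y\Vert_*^p)^{1/p}$.

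**Definition 1 (Memory profiles).** A *profile* is a pair $(\sigma,m)$, where $m$ is a nondecreasing concave sequence with $m(0)=0$ and $m(1)\le\sigma$. The errors have this profile if, for all $t,n\ge1$ and $a\ge0$,
$$\Vert\xi_t\Vert_{L^p}\le\sigma,\qquad\bigl\Vert\mathbb E[\xi_{a+1}+\dots+\xi_{a+n}\mid\mathcal F_a]\bigr\Vert_{L^p}\le m(n).\tag{5}$$
We set
$$\Gamma_T=\sigma+\sum_{n=1}^Tm(n)\,n^{-1-1/p}.\tag{6}$$

Martingale differences have $m=0$, and $m(n)=\sigma n$ places no restriction on the dependence. The errors may be nonstationary, biased, or dependent on the earlier iterates.

**MD updates as a path.** Fix $T$. Put $\eta_0=1$, $\xi_0=\nabla\Omega(\pi_1)-\bar y$, and
$$W_t=\prod_{k=t+1}^T(1-\eta_k),\qquad w_t=W_t-W_{t-1}=\eta_tW_t,\qquad I_t=(W_{t-1},W_t].$$
Since $W_{-1}=0$ and $W_T=1$, the possibly empty intervals $I_0,\dots,I_T$ partition $(0,1]$. Let $X(r)=\pi_{t+1}$ and $\Xi(r)=\xi_t$ for $r\in I_t$. Outside $(0,1]$, let $X=\pi_*$ and $\Xi=0$. With $\partial_hX(r)=X(r)-X(r-h)$, define
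$$H(k)=\int_0^1\langle\Xi(r),\partial_kX(r)\rangle\,dr,\qquad Q(h)=\frac1h\int_0^hH(k)\,dk,\qquad R=H(1).$$
Note that $H(k)=R$ for all $k\ge1$.

**Lemma 1 (Path regularity).** For every realization of the estimates, $D(\pi_*\Vert\pi_{T+1})\le R$. Moreover, for $0<h\le1$,
$$\frac1h\int_0^1(r+h)\,\chi\bigl(\tfrac12\Vert\partial_hX(r)\Vert\bigr)\,dr\ \le\ Q(h)+2R.\tag{7}$$

The left side of (7) is superlinear in the increments of the path, while the right side is linear in them. This lets us bound the increments by the noise alone, at all time scales at once, without estimating the effect of the projections.

## 5 Convergence Analyses

We use one condition on the steps and one on the errors.

- Vanishing steps with a divergent series:
$$\eta_t\to0,\qquad\textstyle\sum_t\eta_t=\infty.\tag{8}$$
- Averaging along arbitrary finite sets of times $J\subset\{1,2,\dots\}$:
$$\delta(n):=\sup_{|J|\ge n}\ \mathbb E\Bigl\Vert\frac1{|J|}\sum_{t\in J}\xi_t\Bigr\Vert_*\longrightarrow0\quad\text{as }n\to\infty.\tag{9}$$

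We call the constraint *inactive* if some convex subset of $\nabla\Omega(\Pi^\circ)$ contains $\bar y$, $\nabla\Omega(\pi_1)$, and all $\nabla\Omega(\bar\pi_t)$. This always holds for the Shannon regularizer with $\Pi=\Delta$. The necessity statements need a hypothesis of this kind, since every schedule converges when $\Pi$ is a single point.

**Theorem 1 (Step size criterion).** Let $\{\xi_t\}$ be uniformly integrable.

(a) If (8) and (9) hold, then $\mathcal E_T\to0$.

(b) Fix an estimation process for which the constraint is inactive. Then $\mathcal E_T\to0$ for every schedule satisfying (8) if and only if (9) holds.

(c) Let the constraint be inactive, $\eta_t<1$, $\mathbb E\xi_t=0$ for $t\ge1$, and $\liminf_t\mathbb E\Vert\xi_t\Vert_*>0$. Suppose that $\pi_1\ne\pi_*$ or that the estimates are independent. Then $\mathcal E_T\to0$ implies (8).

Condition (9) holds for centered uncorrelated errors of bounded variance, which covers the setting of the proof in [1]. For centered weakly stationary errors, it holds exactly when the autocovariance tends to zero (Appendix A.2).

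Next, we give the rate.

**Theorem 2 (Rates under arbitrary memory).** Assume (3) and (5), and let $\eta_t=\kappa/(t+\kappa-1)$ with $\kappa>1$. Then for all $T\ge1$,
$$\mathcal E_T\ \le\ C\,\frac{\Gamma_T^{\,p}}{(\omega T)^{p-1}},$$
where $C$ depends only on $p$ and $\kappa$.

The schedule $4/(t+1)$ of [1] is covered. Its third step equals one and erases the past, and from that step on it is the case $\kappa=4$ with time shifted by two. Table 2 lists some consequences, all for the same schedule.

**Table 2.** Theorem 2 for $p=2$.

| Errors | $m(n)$ | Bound on $\omega\mathcal E_T$ |
|---|---|---|
| martingale differences | $0$ | $O(\sigma^2/T)$ |
| $\Vert\mathbb E[\xi_{a+k}\mid\mathcal F_a]\Vert_{L^2}\le\sigma2^{-\lfloor k/\tau\rfloor}$, $\tau\in\mathbb N$ | $\sigma\min(n,2\tau)$ | $O(\sigma^2\tau/T)$ |
| $\Vert\mathbb E[\xi_{a+k}\mid\mathcal F_a]\Vert_{L^2}=O(k^{-\beta})$, $\frac12<\beta<1$ | $O(n^{1-\beta})$ | $O(1/T)$ |
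| centered and uncorrelated | $O(\sqrt n)$ | $O(\log^2T/T)$ |
| centered, covariance $O(k^{-\beta})$, $0<\beta<1$ | $O(n^{1-\beta/2})$ | $O(T^{-\beta})$ |

Two of our lower bounds use the following *two-action problem*. Let $\Omega$ be the Shannon regularizer on two actions, and let $\Vert(v,-v)\Vert=|v|$. Then $\nabla\Omega(\pi)$ is the logit $\theta=\log(\pi(1)/\pi(2))$, with dual norm $|\theta|$. Take $\Pi=\{\pi:\pi(1)\ge\frac12\}$, $\bar y=0$, and $\pi_1$ with logit $1$. Condition (3) holds with $\omega=4$ by Pinsker's inequality.

**Theorem 3 (Optimality).** Fix a profile $(\sigma,m)$ with $\sigma>0$ and a horizon $T$.

(a) Let $p=2$ and assume (3). Let $K\subset\nabla\Omega(\Pi^\circ)$ be a segment of length $2\sigma$ such that $\nabla\Omega$ is $L$-Lipschitz on $P(K)$. There are two stationary, two-valued estimation processes, with centered errors of profile $(\sigma,m)$, that have the following property. Every possibly randomized $\hat\pi\in\Pi^\circ$ computed from $\bar\pi_1,\dots,\bar\pi_T$ satisfies, for at least one of them,
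$$\mathbb E\,D(\pi_*\Vert\hat\pi)\ \ge\ 2^{-14}\,\frac{\omega}{L^2}\,\frac{\Gamma_T^2}{T}.$$

(b) Let $p\in(1,2]$ and $\sigma=m(1)$. In the two-action problem there are centered errors with $\Vert\xi_{a+1}+\dots+\xi_{a+n}\Vert_{L^p}\le m(n)$ for all $a,n$, such that every schedule gives
$$\mathcal E_T\ \ge\ c_p\min\{1,\ \Gamma_T^{\,p}/T^{p-1}\},$$
where $c_p>0$ depends only on $p$.

In the setting of (a), MD-IRL is therefore minimax optimal for all profiles simultaneously, up to a constant times $(L/\omega)^2$. A rate $O(1/T)$ holds uniformly over a profile if and only if $\sum_nm(n)n^{-3/2}<\infty$.

Part (b) shows that $\Gamma_T$ still governs MD-IRL when the whole sums are bounded by $m$, and not only their predictable parts. Under this stronger hypothesis, projecting the plain average of the logits has error at most $(m(T)/T)^p$. In the worst case, MD-IRL attains that order exactly when $\Gamma_T=O(m(T)T^{-1/p})$. The next result exhibits a gap for a single bounded process.

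**Proposition 1 (Pairwise independent estimates).** In the two-action problem there is a sequence of pairwise independent uniform signs $\xi_t\in\{-1,1\}$ such that, for every schedule and every $T\ge1$,
$$\mathcal E_T\ \ge\ c\,\log^2(T+1)/T,$$
where $c>0$ is absolute. The schedules of Theorem 2 attain this order.

In this example the iterates have logits in $[0,1]$, so $\Pi$ may be restricted to that range, and the estimates have logits $\pm1$. On the logit range $[-1,1]$, all regularity assumptions of [1] hold. Hence the $O(1/T)$ statement of [1] needs an assumption beyond pairwise independence.

Lastly, the upper bound is not specific to the imitation cost.

**Proposition 2 (General costs).** Let $F:\Delta\to\mathbb R$ be differentiable on $\Delta^\circ$, with $D_\Omega\le D_F\le LD_\Omega$ on $\Pi\times\Pi^\circ$. Suppose that its minimizer over $\Pi$, now denoted $\pi_*$, lies in $\Pi^\circ$. For $\kappa>1$ and $t_0=\lceil2\kappa L\rceil$, let
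$$\pi_{t+1}=P\bigl(\nabla\Omega(\pi_t)-\eta_t(\nabla F(\pi_t)-\xi_t)\bigr),\qquad\eta_t=\frac{\kappa}{t+t_0+\kappa-1}.$$
If (3) holds and the adapted gradient errors $\xi_t$ satisfy (5), then
$$\mathcal E_T\le C\,\frac{\bigl(\Gamma_{T+t_0}+t_0^{1/q}\Vert\nabla F(\pi_1)\Vert_*\bigr)^p}{\bigl(\omega(T+t_0)\bigr)^{p-1}},$$
where $C$ depends only on $p$ and $\kappa$.

Appendix A contains all proofs.

## 6 Conclusions and Discussion

The two guarantees of MD-IRL tolerate different amounts of dependence. Convergence for all schedules satisfying (8) is governed by the averaging condition (9). The rate is governed by $\Gamma_T$, and one schedule achieves it without knowledge of the profile. The pairwise independent example shows that projecting after every step can cost more than projecting once.

Our analysis assumes finitely many actions, a convex policy class in each state, deterministic steps, and exact solutions of (1). As in [1], the target is defined state by state. The lower bound against all algorithms is proved only for $p=2$. For $p<2$, our lower bound concerns update (1), and methods that clip the estimates may do better.

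## Appendix A: Proofs

Let $\varrho$ be the diameter of $\Pi$, and write $S(r,h)=\int_r^{r+h}\Xi(v)\,dv$.

### A.1 Proof of Lemma 1

Put $x_t=\pi_{t+1}$ for $0\le t\le T$, $x_{-1}=\pi_*$, and $d_t=W_{t-1}D(x_t\Vert x_{t-1})$. For each $t\ge0$, the point $x_t$ minimizes
$$\eta_t\{G-\langle\xi_t,\cdot\rangle\}+(1-\eta_t)D(\cdot\Vert x_{t-1})$$
over $\Pi$. This function differs from $\Omega$ by an affine function. Applying (2) and multiplying by $W_t$, we get for all $u\in\Pi$
$$W_tD(u\Vert x_t)+d_t\le W_{t-1}D(u\Vert x_{t-1})+w_t\{G(u)-G(x_t)+\langle\xi_t,x_t-u\rangle\}.\tag{10}$$
Summing with $u=\pi_*$ gives
$$D(\pi_*\Vert x_T)+\sum_td_t+\int_0^1G(X(r))\,dr\le R,\tag{11}$$
which contains the first claim.

For $s\le1$ and $\max(s,0)\le r\le1$, define
$$\Phi(s,r)=\int_{\max(s,0)}^r\bigl\{G(X(s))-G(X(v))+\langle\Xi(v),X(v)-X(s)\rangle\bigr\}\,dv.$$
Let $a$ be the index with $s\in I_a$, or $a=-1$ if $s\le0$. Then $X(s)=x_a$, and the integrand vanishes for $v\le W_a$. Summing (10) with $u=x_a$ over $a<t\le b$ gives $\Phi(s,W_b)\ge W_bD(x_a\Vert x_b)$ for $b\ge a$.

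Now let $r=(1-\lambda)W_{b-1}+\lambda W_b\in I_b$ with $b>a$. Since $\Phi(s,\cdot)$ is affine on $I_b$,
$$\Phi(s,r)\ge(1-\lambda)W_{b-1}D(x_a\Vert x_{b-1})+\lambda W_bD(x_a\Vert x_b).$$
In particular, $\Phi\ge0$ everywhere. The number $\chi(\frac12\Vert x_b-x_a\Vert)$ is at most $D(x_a\Vert x_b)$. By the triangle inequality, it is also at most $D(x_a\Vert x_{b-1})+D(x_b\Vert x_{b-1})$. Hence
$$r\,\chi\bigl(\tfrac12\Vert X(r)-X(s)\Vert\bigr)\le\Phi(s,r)+d_b.$$

Take $s=r-h$. The case $b>a$ occurs only for $r\in(W_{b-1},W_{b-1}+h]$, and otherwise $\partial_hX(r)=0$. Integrating and using $\Phi\ge0$, we obtain
$$\int_0^1r\,\chi\bigl(\tfrac12\Vert\partial_hX\Vert\bigr)\,dr\le\int_{-h}^1\Phi\bigl(s,\min(s+h,1)\bigr)\,ds+h\sum_td_t.$$
By Fubini's theorem with $k=v-s$, the integral on the right equals
$$hQ(h)+\int_0^h\!\!\int_0^1\{G(X(v-k))-G(X(v))\}\,dv\,dk.$$
The double integral is nonpositive, because $G\ge0$ and $G(X(v))=0$ for $v\le0$.

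Finally, $G\ge D(\cdot\Vert\pi_*)$ gives $\chi(\frac12\Vert\partial_hX(r)\Vert)\le G(X(r))+G(X(r-h))$. The left side of (7) is therefore at most
$$Q(h)+\sum_td_t+2\int_0^1G(X(r))\,dr,\tag{12}$$
and (11) completes the proof. ∎

### A.2 Proof of Theorem 1

Let $\sigma_1=\sup_{t\ge0}\mathbb E\Vert\xi_t\Vert_*<\infty$.

*Part (a).* We have $\mathbb E|H(k)|\le\varrho\sigma_1$ for all $k$. For $0<k\le1$, Lemma 1 therefore gives
$$\mathbb E\int_0^1r\,\chi\bigl(\tfrac12\Vert\partial_kX\Vert\bigr)\,dr\le3\varrho\sigma_1k.$$
Under the product of Lebesgue measure on $(0,1]$ and $\mathbb P$, the set $\{\Vert\partial_kX\Vert\ge\epsilon\}$ thus has measure at most $\epsilon+3\varrho\sigma_1k/(\epsilon\chi(\epsilon/2))$. For any $A>0$, it follows that
$$\mathbb E|H(k)|\le\epsilon\sigma_1+\varrho A\Bigl(\epsilon+\frac{3\varrho\sigma_1k}{\epsilon\chi(\epsilon/2)}\Bigr)+\varrho\sup_t\mathbb E\bigl[\Vert\xi_t\Vert_*\mathbf 1\{\Vert\xi_t\Vert_*>A\}\bigr].$$
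Choose $A$ large, then $\epsilon$ small, then $k$ small. This shows that $\sup_T\mathbb E|Q(h)|\to0$ as $h\to0$.

On the other hand, Fubini's theorem gives
$$R-Q(h)=\frac1h\int_0^1\langle S(r,h),X(r)-\pi_*\rangle\,dr.$$
Here $S(r,h)=\sum_{t\ge0}\ell_t\xi_t$, with deterministic coefficients satisfying $0\le\ell_t\le w_{\max}:=\max_tw_t$ and $\sum_t\ell_t\le1$. Every finite $J\subset\{1,2,\dots\}$ satisfies $\mathbb E\Vert\sum_J\xi_t\Vert_*\le\sigma_1n+\delta(n)|J|$. Apply this to $J=\{t\ge1:\ell_t>u\}$, integrate over $u\in(0,w_{\max})$, and add the term $t=0$. For every $n$, this yields
$$\mathcal E_T\le\mathbb ER\le\mathbb E|Q(h)|+\frac\varrho h\bigl(\sigma_1(n+1)w_{\max}+\delta(n)\bigr).$$
Under (8), $w_{\max}\to0$ as $T\to\infty$, because $w_t\le\eta_t\exp(-\sum_{k=t+1}^T\eta_k)$. Let $T\to\infty$, then $n\to\infty$, then $h\to0$.

*A consequence of inactivity.* If the constraint is inactive, then $\nabla\Omega(\pi_*)=\bar y$, and $e_t=\nabla\Omega(\pi_t)-\bar y$ satisfies
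$$e_{t+1}=(1-\eta_t)e_t+\eta_t\xi_t,\qquad e_{T+1}=\sum_{t=0}^Tw_t\xi_t.\tag{13}$$
Suppose that $\mathcal E_T\to0$. Then $\pi_t\to\pi_*$ in probability, and $e_t\to0$ in probability by continuity of $\nabla\Omega$. Convex combinations of a uniformly integrable family are uniformly integrable, so $\mathbb E\Vert e_t\Vert_*\to0$.

*Part (b).* Sufficiency is part (a). Suppose that (9) fails. Then there are $\epsilon>0$ and finite sets $J_1,J_2,\dots$ with
$$\max J_k<\min J_{k+1},\qquad|J_k|\to\infty,\qquad\mathbb E\Bigl\Vert\frac1{|J_k|}\sum_{J_k}\xi_t\Bigr\Vert_*\ge\epsilon.$$
The ordering can be arranged because deleting a fixed number of indices from a large set changes its average by little in $L^1$.

Put $v_0=1$, $v_t=2^k/|J_k|$ for $t\in J_k$, and $v_t=2^{-t}$ otherwise. Let $V_t=v_0+\dots+v_t$ and $\eta_t=v_t/V_t$. At $T_k=\max J_k$ we have $2^k\le V_{T_k}\le2^{k+1}$. Thus $\eta_t\le2/|J_k|$ on $J_k$, $\eta_t\le2^{-t}$ elsewhere, and $\prod_{t=1}^T(1-\eta_t)=1/V_T\to0$. So (8) holds.

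By (13), $V_Te_{T+1}=\sum_{t=0}^Tv_t\xi_t$. Subtracting this identity at $T_{k-1}$ from the one at $T_k$ gives
$$\epsilon\le2\,\mathbb E\Vert e_{T_k+1}\Vert_*+\mathbb E\Vert e_{T_{k-1}+1}\Vert_*+2^{-k}\sigma_1.$$
Hence $\mathcal E_T\not\to0$ for this schedule.

*Part (c).* By (13), $\eta_t\mathbb E\Vert\xi_t\Vert_*\le\mathbb E\Vert e_{t+1}\Vert_*+\mathbb E\Vert e_t\Vert_*\to0$, so $\eta_t\to0$.

Suppose that $\sum_t\eta_t<\infty$. Then each fixed $w_t$ has a positive limit as $T\to\infty$. If $\pi_1\ne\pi_*$, then $\mathbb Ee_{T+1}=w_0\xi_0\not\to0$. If $\pi_1=\pi_*$ and the estimates are independent, then $\mathbb E[e_{T+1}\mid\xi_t]=w_t\xi_t$, and we choose $t$ with $\mathbb E\Vert\xi_t\Vert_*>0$. Both cases contradict $\mathbb E\Vert e_{T+1}\Vert_*\to0$. ∎

*The stationary case.* Fix a Euclidean product on $V^*$ and let $c(k)=\mathbb E[\xi_1\cdot\xi_{1+k}]$. For every $l$, the mean square of the average over $J$ is at most $(2l+1)c(0)/|J|+\sup_{k>l}|c(k)|$. So $c(k)\to0$ implies (9). Conversely, under (9) the averages are bounded in $L^2$ and vanish in $L^1$, so they vanish weakly in $L^2$. Pairing with $\xi_1$ shows that $|J|^{-1}\sum_{t\in J}c(t-1)\to0$ whenever $|J|\to\infty$. This forces $c(k)\to0$.

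### A.3 Proof of Theorem 2

We first prove a bound that holds for every schedule. For $r\in I_t$, let $\hat S(r,h)=\mathbb E[S(r,h)\mid\mathcal F_t]$. Define
$$\Lambda(h)=\Bigl(\frac1h\int_0^1(r+h)^{1-p}\,\Vert\hat S(r,h)\Vert_{L^p}^p\,dr\Bigr)^{1/p},\qquad B=\sum_{j\ge0}\Lambda(2^{-j}).$$

**Lemma 2.** If (3) holds and the errors are in $L^p$, then $\mathcal E_T\le20\,\omega^{1-p}B^p$.

*Proof.* Assume $B<\infty$. Let
$$N=\sup_{0<h\le1}\frac1h\int_0^1(r+h)\,\mathbb E\Vert\partial_hX(r)\Vert^q\,dr,$$
where the supremum is restricted to dyadic values $h=2^{-j}$. It is finite by (3), (7), and the bound $|H(k)|\le\varrho\sum_tw_t\Vert\xi_t\Vert_*$. By Fubini's theorem,
$$M(h):=\frac1h\int_0^h\{H(k+h)-H(k)\}\,dk=\frac1h\int_0^1\langle S(r,h),\partial_hX(r)\rangle\,dr.$$
For $r\in I_t$, the increment $\partial_hX(r)$ is $\mathcal F_t$-measurable. We may therefore replace $S$ by $\hat S$ under the expectation. Hölder's inequality, with $p/q=p-1$, gives
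$$|\mathbb EM(2^{-j})|\le N^{1/q}\Lambda(2^{-j}).$$

By definition, $Q(2h)-Q(h)=M(h)/2$ and $R-Q(1)=M(1)$. Also $\mathbb EQ(h)\to0$ as $h\to0$. Indeed, $\partial_kX$ is nonzero on at most length $k$ of each $I_t$, so $|H(k)|\le\varrho k\sum_{t=0}^T\Vert\xi_t\Vert_*$. Telescoping gives
$$\mathbb EQ(2^{-j})\le\tfrac12N^{1/q}B,\qquad\mathbb ER\le N^{1/q}B.$$
Insert these bounds in (7) and use $\chi(\epsilon)\ge\omega\epsilon^q/2$. We get $2^{-q-1}\omega N\le\frac52N^{1/q}B$, and hence
$$N^{1/q}\le(5\cdot2^qB/\omega)^{p-1}=5^{p-1}2^p(B/\omega)^{p-1}\le20\,(B/\omega)^{p-1}.$$
The claim follows from $\mathcal E_T\le\mathbb ER\le N^{1/q}B$. ∎

Theorem 2 now follows from the estimate
$$B\le C\,T^{-1/q}\,\Gamma_T,\tag{14}$$
which we prove in two steps. Constants depend only on $p$ and $\kappa$.

For the given schedule, $w_0=0$ and $w_{t+1}/w_t=(t+\kappa-1)/t>1$ for $t\ge1$. With $\alpha=1-1/\kappa$, the product formula for $W_t$ gives
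$$W_t\asymp(t/T)^\kappa,\qquad w_t\asymp t^{\kappa-1}/T^\kappa\asymp W_t^\alpha/T\qquad(1\le t\le T).$$
Extend $m$ linearly between integers, and put $\mu(x)=\sigma\min(x,1)+m(x)$. This function is concave and nondecreasing, with $\mu(0)=0$. Hence $\ell\mapsto\ell\mu(h/\ell)$ is nondecreasing, and multiplying $\ell$ by $C\ge1$ increases it by at most the factor $C$.

*Step 1: one window.* We claim that for $r,h\in(0,1]$,
$$\Vert\hat S(r,h)\Vert_{L^p}\le C\ell\,\mu(h/\ell),\qquad\ell=(r+h)^\alpha/T.\tag{15}$$
Let $r\in I_b$ and $\min(r+h,1)\in I_e$. If $e=1$, then $r+h\le2W_1\le CT^{-\kappa}$, so $h\le C\ell$. The bound $\Vert\hat S\Vert_{L^p}\le\sigma h$ then gives (15).

Let $e\ge2$. Then $W_e\le CW_{e-1}\le C(r+h)$, so $w_e\le C\ell$. The parts of the window in $I_b$ and $I_e$ contribute at most $2\sigma\min(h,w_e)$. The remaining part, if there is one, is $\sum_{i=1}^nw_{b+i}\xi_{b+i}$ with $n=e-b-1$. Writing $S_i=\xi_{b+1}+\dots+\xi_{b+i}$, it equals
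$$w_{b+n}S_n-\sum_{i<n}(w_{b+i+1}-w_{b+i})S_i.$$
By (5), its conditional expectation given $\mathcal F_b$ has $L^p$ norm at most $2w_em(n)$. At least half of the indices $b+1,\dots,e-1$ are at least $e/2$, so $h\ge\sum_{b<t<e}w_t\ge cnw_e$. The total is therefore at most $Cw_e\mu(h/w_e)$, which proves (15).

*Step 2: all scales.* Let $h=2^{-j}$. Split the integral defining $\Lambda(h)$ into the ranges $2^{-i}<r+h\le2^{1-i}$, for $0\le i\le j$. On each range, $(r+h)^{1-p}$ has integral at most $2^{-i(2-p)}\le1$. Put $\ell_i=2^{-i\alpha}/T$ and $z_{ij}=2^{-j}/\ell_i$, and note that $z_{ij}\le T$. By (15),
$$\Lambda(2^{-j})\le C\sum_{i\le j}2^{j/p}\ell_i\,\mu(z_{ij})=C\sum_{i\le j}\ell_i^{1/q}\,z_{ij}^{-1/p}\mu(z_{ij}).$$
Concavity gives $z^{-1/p}\mu(z)\le4\int_{z/2}^z\mu(x)x^{-1-1/p}\,dx$. For fixed $i$, the intervals $(z_{ij}/2,z_{ij}]$ are disjoint. Hence
$$B\le C\sum_{i\ge0}\ell_i^{1/q}\int_0^T\mu(x)\,x^{-1-1/p}\,dx\le C\,T^{-1/q}\,\Gamma_T.$$
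The last step uses $\alpha>0$, $p>1$, and the linearity of $\mu$ on $[0,1]$. This proves (14). ∎

### A.4 Proof of Theorem 3

Let $b_k=m(k)-m(k-1)$ for $k\le T$, let $b_{T+1}=0$, and put $\alpha_k=b_k-b_{k+1}\ge0$. Then
$$m(\min(n,T))=\sum_{k=1}^T\alpha_k\min(n,k),\qquad\sum_k\alpha_k=m(1).$$
Comparison with integrals gives $\sum_{n\ge1}\min(n,k)\,n^{-1-1/p}\le(p+q)k^{1/q}$. Therefore
$$\Gamma_T\le\sigma+(p+q)\sum_k\alpha_kk^{1/q}.\tag{16}$$

*Part (a): construction.* For $1\le i\le T$, let $g_i=\frac1{2\sigma}\sum_{k\ge i}\alpha_k/\sqrt k$, and let $g_i=0$ for $i>T$. The triangle inequality gives $(\sum_{i\ge1}g_i^2)^{1/2}\le\frac12$. Choose $g_0\ge\sqrt3/2$ so that $\sum_{i\ge0}g_i^2=1$. By (16) and the Cauchy–Schwarz inequality, $A=\sum_{i\ge0}g_i$ satisfies
$$\Gamma_T/(8\sigma)\le A\le\sqrt{2T}.$$
Let $(\zeta_i)_{i\in\mathbb Z}$ be independent standard Gaussians, and let $\mathcal F_t$ be generated by $(\zeta_i)_{i\le t}$. Put $Z_t=\sum_{i\ge0}g_i\zeta_{t-i}$ and $\beta=A/(4\sqrt T)\le\sqrt2/4$. Write $K=[y_0-v,y_0+v]$, where $\Vert v\Vert_*=\sigma$. The two processes are defined by
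$$\nabla\Omega(\bar\pi_t)=y_0+\operatorname{sign}(Z_t\pm\beta)\,v,$$
with centers $\bar y_\pm=y_0\pm\mathbb P(|Z_1|\le\beta)\,v$.

*The profile.* We have $\xi_t=\phi(Z_t)v$, where $\phi(Z_t)$ has mean zero and variance at most one. Thus $\Vert\xi_t\Vert_{L^2}\le\sigma$. Let $(c_k)_{k\ge1}$ be the coefficients of $\phi$ in the orthonormal Hermite basis, so that $\sum_kc_k^2\le1$.

Fix $a$, and put $U_t=\mathbb E[Z_t\mid\mathcal F_a]$ and $r_{st}=\mathbb E[U_sU_t]$. Since $g\ge0$, we have $r_{st}\in[0,1]$. Let $Z_t'$ be obtained from $Z_t$ by resampling all $\zeta_i$ with $i>a$. The pair $(Z_s,Z_t')$ is standard Gaussian with correlation $r_{st}$, so Mehler's formula gives
$$\mathbb E\bigl[\mathbb E[\phi(Z_s)\mid\mathcal F_a]\,\mathbb E[\phi(Z_t)\mid\mathcal F_a]\bigr]=\mathbb E[\phi(Z_s)\phi(Z_t')]=\sum_{k\ge1}c_k^2r_{st}^k\le r_{st}.$$
Summing over $s,t$ shows that the conditional sum in (5) has norm at most $\sigma\Vert\sum_{t=a+1}^{a+n}U_t\Vert_{L^2}$.

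For $l\ge0$, the coefficient of $\zeta_{a-l}$ in $\sum_tU_t$ is $g_{l+1}+\dots+g_{l+n}$. The term $\alpha_k$ contributes at most $\alpha_k\min(n,k)/(2\sigma\sqrt k)$ to this coefficient, and contributes only when $l<k$. The triangle inequality gives $\Vert\sum_tU_t\Vert_{L^2}\le m(n)/(2\sigma)$, so (5) holds.

*The testing bound.* We use Le Cam's two-point argument. Under both processes, the first $T$ estimates are the same function of the $2T$ variables $\zeta_i\pm1/(4\sqrt T)$, $1-T\le i\le T$. The two Gaussian laws have Kullback–Leibler divergence $1/4$. By Pinsker's inequality, the laws of $\hat\pi$ are within total variation distance $1/2$.

Since $\mathbb P(|Z_1|\le\beta)\ge\beta/2$, the centers are at distance at least $\sigma\beta$. The two targets are therefore at distance at least $d=\Gamma_T/(32L\sqrt T)$. By (3), the two losses of any output add up to at least $\omega d^2/4$. The two expected losses then add up to at least $\omega d^2/8$, and one of them is at least $\omega d^2/16$. This is the stated bound.

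*Part (b).* In the two-action problem the logits satisfy
$$\theta_{t+1}=\max\{0,(1-\eta_t)\theta_t+\eta_t\xi_t\},\qquad D(\pi_*\Vert\pi_t)=\log\cosh(\theta_t/2).$$
Thus $W_t\theta_{t+1}\ge W_{t-1}\theta_t+w_t\xi_t$. Since $\theta_1=1$ and $\theta_t\ge0$, for every random integer $U$ we have
$$\theta_{T+1}\ge w_0+\sum_{t=1}^Tw_t\xi_t,\qquad\theta_{T+1}\ge\sum_{t=1}^Tw_t\xi_t\mathbf 1\{t\ge U\}.\tag{17}$$

Let $U$ be uniform on $\{1-T,\dots,2T\}$, and put $f_k=\mathbf 1_{[0,k)}-\mathbf 1_{[-k,0)}$. Define
$$Y_t=\frac12\sum_k\alpha_k(T/k)^{1/p}f_k(t-U)\quad(1\le t\le T),\qquad Y_t=0\quad(t>T).$$
A sum of at most $n$ consecutive values of $f_k$ has absolute value at most $\min(n,k)$. It vanishes unless an endpoint of the window lies in $[-k,k)$, which happens for at most $4k$ values of $U$. Hence $\Vert Y_{a+1}+\dots+Y_{a+n}\Vert_{L^p}\le m(n)$.

For $t\le T$, the range of $t-U$ contains every integer in $[-T,T]$. So $\mathbb EY_t=0$, and by (16) with $\sigma=m(1)$,
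$$\mathbb E[Y_t\mathbf 1\{t\ge U\}]=\nu:=\frac{1}{6T^{1/q}}\sum_k\alpha_kk^{1/q}\ge\frac{\Gamma_T}{6(1+p+q)T^{1/q}}.$$
Let $\lambda=\min(\nu,1)$, and let $\mathcal H$ be an independent event of probability $\lambda^p$. Set $\xi_t=Y_t\mathbf 1_{\mathcal H}/\lambda$, which preserves the $L^p$ norms of all sums. By (17),
$$\mathbb E[\theta_{T+1}\mid\mathcal H]\ge\max(w_0,1-w_0)\ge\tfrac12.$$
Jensen's inequality gives $\mathcal E_T\ge\lambda^p\log\cosh(1/4)$, which proves (b). ∎

### A.5 Proof of Proposition 1

**Lemma 3.** Let $n=4^j$ with $j\ge1$. There are pairwise independent uniform signs $\varepsilon_1,\dots,\varepsilon_n$ and a random integer $U$ such that
$$\mathbb E[\varepsilon_t\mathbf 1\{t\ge U\}]\ge\frac{\log n}{306\sqrt n}\qquad(1\le t\le n).$$

*Proof.* Let $g(k)=\sqrt n/k$ for $\sqrt n\le|k|\le n$, and $g(k)=0$ otherwise. Let $U$ be uniform on $\{1-n,\dots,2n\}$, and put $Y_t=g(t-U)\in[-1,1]$. For $1\le t\le n$,
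$$\mathbb EY_t=0,\qquad\mathbb E[Y_t\mathbf 1\{t\ge U\}]=\frac1{3\sqrt n}\sum_{k=\sqrt n}^n\frac1k\ge\frac{\log n}{6\sqrt n}.$$

For $0<x\le\pi$, we have $|\sum_{k=\sqrt n}^n\sin(kx)/k|\le1+\pi$. Indeed, the terms with $k\le1/x$ contribute at most $1$, and summation by parts bounds the rest by $x/\sin(x/2)\le\pi$. By Parseval's identity, the covariance matrix $\Sigma$ of $Y$ has operator norm at most $4(1+\pi)^2/3<23$. Its off-diagonal part $\Sigma^\circ$ also has norm at most $23$, being the difference of two positive semidefinite matrices with this bound.

Let $\Theta$ be the entrywise sine of $\frac\pi{100}\Sigma^\circ$. The operator norm is submultiplicative under entrywise products (Schur's inequality), so $\Vert\Theta\Vert\le\sinh(0.23\pi)<1$. Thus $I-\Theta$ is a correlation matrix. Take $Z\sim\mathcal N(0,I-\Theta)$ independent of $U$. Sheppard's formula gives, for $s\ne t$,
$$\mathbb E[\operatorname{sign}Z_s\operatorname{sign}Z_t]=\tfrac2\pi\arcsin(-\Theta_{st})=-\Sigma_{st}/50.$$

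Toss an independent coin. With probability $1/51$, draw signs $\varepsilon_t$ that are conditionally independent given $U$, with means $Y_t$. With probability $50/51$, put $\varepsilon_t=\operatorname{sign}Z_t$. The resulting signs are centered and uncorrelated, and hence pairwise independent. Only the first branch contributes to $\mathbb E[\varepsilon_t\mathbf 1\{t\ge U\}]$, which gives the bound. ∎

Define $(\xi_t)$ by concatenating independent blocks from Lemma 3, of lengths $4,4^2,4^3,\dots$. Suppose that $T$ lies in block $J$, so that $4^{J-1}\le T<4^{J+1}$. For a given schedule, let $P_j$ be the sum of $w_t$ over the indices $t\le T$ in block $j$.

Apply the second inequality of (17) with the integer $U$ of block $j$, shifted to the position of that block. The other blocks are centered and independent of $U$, so they contribute nothing in expectation. Thus $\mathbb E\theta_{T+1}\ge cP_j\,j2^{-j}$. The first inequality of (17) gives $\mathbb E\theta_{T+1}\ge w_0$. Therefore
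$$1=w_0+\sum_{j\le J}P_j\le\mathbb E\theta_{T+1}\Bigl(1+\frac1c\sum_{j\le J}\frac{2^j}j\Bigr)\le C\,\frac{2^J}J\,\mathbb E\theta_{T+1}.$$
Hence $\mathbb E\theta_{T+1}\ge c'\log(T+1)/\sqrt T$. The iterates stay in $[0,1]$, where $\log\cosh(\theta/2)\ge\theta^2/12$, so Jensen's inequality gives the lower bound.

Pairwise independence gives the profile $\sigma=1$, $m(n)=\sqrt n$ for $p=2$. Then $\Gamma_T\le2+\log T$, and Theorem 2 gives the matching upper bound. ∎

### A.6 Proof of Proposition 2

Put $G=F-F(\pi_*)$ and $\xi_0=\nabla F(\pi_1)$, and keep the remaining notation of Appendix A.1. Optimality of $\pi_*$ gives $G\ge D_F(\cdot\Vert\pi_*)\ge D(\cdot\Vert\pi_*)$. For $t\ge1$ and $u\in\Pi$, inequality (2) reads
$$D(u\Vert x_t)+D(x_t\Vert x_{t-1})\le D(u\Vert x_{t-1})+\eta_t\langle\nabla F(x_{t-1})-\xi_t,u-x_t\rangle.$$
The assumption on $F$ gives
$$\langle\nabla F(x_{t-1}),u-x_t\rangle\le G(u)-G(x_t)-D(u\Vert x_{t-1})+LD(x_t\Vert x_{t-1}).$$
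Since $L\eta_t\le\frac12$, we obtain (10) with $d_t/2$ in place of $d_t$. For $t=0$, (10) follows from $D(u\Vert x_0)\le D_F(u\Vert x_0)$.

Consequently, (11) holds with $d_t/2$, and the derivation of (12) is unchanged. The expression (12) is still at most $Q(h)+2R$, so Lemmas 1 and 2 remain valid.

The function $\Xi$ is the one produced by the schedule of Theorem 2, with horizon $T+t_0$, from the errors consisting of $t_0$ copies of $\xi_0$ followed by $\xi_1,\xi_2,\dots$. Assign the $\sigma$-field $\mathcal F_0$ to the first $t_0$ indices. This sequence has the profile
$$\bigl(\sigma+\Vert\xi_0\Vert_*,\ \ m(n)+\Vert\xi_0\Vert_*\min(n,t_0)\bigr).$$
Its series (6) is at most $\Gamma_{T+t_0}+(1+p+q)\,t_0^{1/q}\Vert\xi_0\Vert_*$. Estimate (14) and Lemma 2 complete the proof. ∎
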